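\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}
\def\ii{\mathrm{i}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{\bf Gaussian Summaries for Exponentially Many Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that compare, cluster or pool data centres from summary statistics treat each reported estimate as normal, unbiased and of known covariance. For the usual summaries this holds only up to errors that are polynomial in the local sample size $n$, and these errors accumulate when the number $K$ of centres is large. We show that the centres can make the assumption true to exponential accuracy. For a parameter defined by bounded analytic estimating equations, under an unknown and possibly discrete distribution, we construct a randomised estimate and a covariance matrix that follow the Gaussian model up to a total variation distance $C\exp(-c\eps^3n)$. The reported covariance exceeds the sandwich covariance by a factor of at most $1+\eps$. We prove that the exponent $\eps^3n$ is optimal up to a factor $\log(1/\eps)$. Hence $K$ centres can be reduced to the Gaussian model, in one round of communication and with no asymptotic loss of precision, whenever $\log K=o(n)$, and in general no further. In this range Cochran's test has its nominal level and its Gaussian power, pooled confidence regions are valid, and inference after clustering the centres needs no separation condition.
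\end{abstract}

\section{Introduction}

Hospitals, registries and other data holders are often unable to release individual records. A joint analysis is then carried out on summaries: each centre fits a model to its $n$ observations and reports an estimate together with a covariance matrix. The coordinator proceeds as if each estimate were normally distributed around the parameter of its centre, with exactly the reported covariance. Inverse-variance pooling and the homogeneity test of \citet{cochran} rest on this model, as does much of meta-analysis \citep{jackson}.

The model is only an approximation. Local estimates are biased and skewed, and they are correlated with their estimated covariances. These defects are negligible in one centre, but they need not average out over $K$ centres. A bias of order $1/n$ dominates the standard error of a pooled estimate once $K\gg n$ \citep{zhang}. An error of order $1/n$ in each term of Cochran's statistic \citep{kulinskaya} dominates its standard deviation once $K\gg n^2$. A procedure that compares all pairs of centres needs accurate tail probabilities at levels of order $K^{-2}$.

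Our starting point is the work of \citet{debaly}, who test homogeneity and learn the partition of the centres from such summaries, for general estimators and transformations of them. Their theory keeps $K$ fixed, and their type-I error bounds contain Berry--Esseen remainders of order $n^{-1/2}\log n$. They leave open both the case where $K$ grows with $n$ and inference for the pooled parameters of the detected blocks.

The general remedies that we know gain a fixed power of $n$. This is so for Edgeworth corrections \citep{bhattacharya}, for the iterated bootstrap \citep{hall} and for higher-order bias reduction \citep{koltchinskii}. The first two usually require Cram\'er's condition, which excludes lattice data. Other remedies use further rounds of communication \citep{jordan}, or treat one procedure in one model, such as the debiased Cochran test for binomial data of \citet{kania}. Closest to our question is the comparison of experiments, in which data are mapped to Gaussian observations by a Markov kernel. For multinomial data with a fixed number of cells, \citet{carter} obtains an error of order $n^{-1/2}$. For certain location families with a known noise density, \citet{lou} obtain much smaller errors by enlarging the noise level.

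We ask how accurately a centre can imitate the Gaussian model when its distribution is unknown, the parameter is nonlinear, and the variance may increase only by a factor close to one. The error turns out to be exponentially small. To our knowledge this is new even for the mean of a bounded random variable.

\paragraph*{Overview of contributions.}
We (i) construct summaries that are Gaussian up to an error $C\exp(-c\eps^3n)$, at the price of a factor $1+\eps$ in variance (Theorem~\ref{th:main}); (ii) show that no summary can achieve an error below $\exp\{-C\eps^3n\log(1/\eps)\}$ (Theorem~\ref{th:lower}); (iii) deduce that $\log K=o(n)$ is the exact range of an asymptotically lossless reduction; and (iv) obtain homogeneity tests, partition recovery and post-clustering inference throughout this range.

Several tools are borrowed. The idea of solving for a signed kernel and keeping its positive part appears in \citet{lou}. We also use the Poisson product estimator \citep{wagner}, exponential tilting \citep{daniels}, a Bernoulli factory of \citet{nacu}, and the classical representation of solutions of nonlinear equations by branching processes. The main new step is Lemma~\ref{lem:sum}: an explicit signed kernel is exactly unbiased for the Gaussian density under every distribution considered, and it is positive outside a region of exponentially small mass.

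\paragraph*{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\op$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The density of $\cN(0,H)$ is $\phi_H$, and $\chi^2_{d,1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_d$. The distance between two laws always means $\sup_A|P(A)-P'(A)|$. The positive and negative parts of $f$ are $f_+$ and $f_-$, and $Pf=\int f\,dP$. For a multi-index $\nu$ we put $|\nu|=\sum_j\nu_j$ and $x^\nu=\prod_jx_j^{\nu_j}$. A dot denotes the Jacobian in the parameter. The positive constants $c,C$ may change from line to line.

\subsection{Problem Setup}

There are $K$ independent centres. Centre $k$ holds $n$ i.i.d.\ observations from an unknown law $P_k$ in a class $\mathcal P$. We drop the index $k$ when discussing one centre. An estimating function $\psi(z,b)\in\R^l$ defines a parameter $\beta(P)$ in a compact set $\Theta\subset\R^l$. The parameter of interest is $\theta(P)=\varrho(\beta(P))\in\R^p$ for a known map $\varrho$. The rest of $\beta$, and all other features of $P$, may vary freely between centres. We assume that the following hold with known constants $r,D,\kappa>0$.

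\begin{description}
\item[(B1)] The real maps $\varrho$ and $\psi(z,\cdot)$, for every $z$, have holomorphic extensions of norm at most $D$ to $\{b+h: b\in\Theta,\ h\in\mathbb C^l,\ \max_j|h_j|<r\}$. The map $\psi$ is measurable in $z$.
\item[(B2)] For each $P\in\mathcal P$ there is $\beta=\beta(P)\in\Theta$ such that $P\psi(\cdot,\beta)=0$ and $\|P\psi(\cdot,b)\|\ge\kappa\|b-\beta\|$ on $\Theta$. The sensitivity matrix $V=P\dot\psi(\cdot,\beta)$ satisfies $\|V^{-1}\|_\op\le1/\kappa$.
\item[(B3)] With $Q=P\{\psi(\cdot,\beta)\psi(\cdot,\beta)^\top\}$, the sandwich covariance satisfies
\[
\Sigma(P):=\dot\varrho(\beta)V^{-1}QV^{-\top}\dot\varrho(\beta)^\top\succeq\kappa I_p .
\]
\end{description}

\paragraph*{On assumptions (B1)--(B3)}
Assumptions (B2) and (B3) are identifiability and non-degeneracy conditions. Under them, $\Sigma(P)/n$ is the asymptotic covariance of the usual estimator. Assumption (B1) is the substantial one. It holds for logistic regression and for smooth robust regression with bounded covariates (Section~\ref{sec:examples}). It concerns the estimating function only, so the data may be discrete and the working model may be misspecified.

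A \emph{summary} is a pair $(\widetilde\theta,S)$, made of a vector and a covariance matrix, that is computed from the $n$ observations and independent random numbers.

\begin{defi}
An \emph{exact Gaussian summary} for $(\theta,\Sigma)$ with inflation $\eps$ is a random pair
\[
\big(\theta+n^{-1/2}S^{1/2}\xi,\ S\big),\qquad \Sigma\preceq S\preceq(1+\eps)\Sigma,
\]
where $\xi\sim\cN(0,I_p)$ is independent of $S$. A summary is \emph{$(\eps,\delta)$-Gaussian} for $(\theta,\Sigma)$ if its law is within distance $\delta$ of the law of such a pair.
\end{defi}

Randomisation cannot be avoided, since a deterministic function of discrete data has $\delta=1$.

\paragraph*{Paper structure.}
Section~2 states the construction and the lower bound. Section~3 draws the consequences for multi-centre inference, and Section~4 concludes. Proofs, examples and the algorithm are in the supplementary material.

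\section{On the Normality of Centre-Level Summaries}

\subsection{Turning a Sum into a Gaussian Vector}

For $v>0$ and $Y_1,\dots,Y_N\in\R^p$, define
\begin{equation}\label{eq:kernel}
f(x)=\prod_{i=1}^N\big(1-Y_i^\top\nabla\big)\,\phi_{vI_p}(x),\qquad x\in\R^p .
\end{equation}
This is a Gaussian density multiplied by a polynomial. It integrates to one, but it may take negative values. Let $\mathsf G_v(Y_1,\dots,Y_N)$ denote a draw from the density $f_+/\int f_+$.

\begin{lem}\label{lem:sum}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $\mu$, $\|Y_1\|\le B$ and $\E Y_1Y_1^\top\preceq I_p$. Let $t>0$, $\eta\in(0,1]$ and $v=(1+\eta)t$, and let $N$ be an independent Poisson variable with mean $t$. Then the law of $\mathsf G_v(Y_1,\dots,Y_N)$ is within distance
\[
C\exp(-c\,\eta^3t/B^2)
\]
of $\cN(t\mu,vI_p)$, where $c$ and $C$ depend only on $p$.
\end{lem}

The function $f$ has mean $\sum_iY_i$ and covariance $vI_p-\sum_iY_iY_i^\top$. The procedure therefore adds to the sum just enough noise to reach the covariance $vI_p$. This noise is shaped so as to cancel the higher cumulants of the sum.

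\subsection{Gaussian Summaries for Estimating Equations}

\begin{theo}\label{th:main}
Assume {\rm(B1)--(B3)}. There are constants $c,C>0$, depending only on $(\Theta,l,p,r,D,\kappa)$, with the following property. For every $n\ge1$ and $\eps\in(0,1]$, the summary of Section~\ref{sec:algo} is $(\eps,\delta)$-Gaussian for $(\theta(P),\Sigma(P))$ under every $P\in\mathcal P$, with
\begin{equation}\label{eq:delta}
\delta=C\exp(-c\,\eps^3n).
\end{equation}
\end{theo}

\paragraph*{Comment on Theorem~\ref{th:main}.}
The message has the usual format, and the centre needs no information from the coordinator or from other centres. The construction uses a small pilot sample to linearise the parameter. Lemma~\ref{lem:sum} is applied to the linear term. The remainder is estimated without bias by a bounded variable, obtained from a branching process, and Lemma~\ref{lem:sum} is applied again.

The result is of interest even for $K=1$. For fixed $\eps$ and $p=1$, the interval $\widetilde\theta\pm(\chi^2_{1,1-\alpha}S/n)^{1/2}$ has coverage $1-\alpha+O(e^{-cn})$, uniformly over $\mathcal P$ and without Cram\'er's condition. Outside an event of probability $O(e^{-cn})$, it is at most $\sqrt{1+\eps}$ times as long as the Wald interval based on the true $\Sigma$.

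Some analyticity is necessary. Suppose that the data are Bernoulli$(q)$, with $q$ in a compact interval, and that $\theta(q)$ and $\Sigma(q)$ are bounded. If $\delta=O(e^{-cn})$, then clipping $\widetilde\theta$ to a large interval gives an estimator with exponentially small bias. Its expectation is a polynomial of degree $n$ in $q$, so $\theta(q)$ is analytic by Bernstein's theorem on polynomial approximation.

For estimators outside (B1), Lemma~\ref{lem:sum} still removes every defect except the bias.

\begin{prop}\label{prop:general}
Let $n=mN$, and let $T\in\R^p$ be an estimator based on $m$ observations, with mean $\theta_m$. Suppose that $\Sigma_m:=m\operatorname{Cov}(T)\succeq\kappa I_p$ and $\E\exp(\kappa\sqrt m\,\|T-\theta_m\|)\le2$. For every $\eps\in(0,1]$ there is a summary, built from $T$, $\kappa$ and $\eps$ alone, that is $(\eps,\delta)$-Gaussian for $(\theta,\Sigma_m)$ with
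\[
\delta=C\sqrt n\,\|\theta_m-\theta\|+CN\exp(-c\,\eps N^{1/3}).
\]
Here $c$ and $C$ depend only on $p$ and $\kappa$.
\end{prop}

\subsection{The Price of Normality}

The power $\eps^3$ in \eqref{eq:delta} is intrinsic. To see this, consider the \emph{Bernoulli model}: the data are binary, $\theta$ is the log-odds, $|\theta+\log2|\le1$, and $\Sigma$ is the inverse Fisher information. This is logistic regression with an intercept only, and it satisfies (B1)--(B3).

\begin{theo}\label{th:lower}
There are absolute constants $\eps_0,C>0$ with the following property. If $n^{-1/3}\le\eps\le\eps_0$ and a summary is $(\eps,\delta)$-Gaussian throughout the Bernoulli model, then
\[
\delta\ge\exp\{-C\eps^3n\log(1/\eps)\}.
\]
\end{theo}

Say that $K=K_n$ centres admit a \emph{lossless Gaussian reduction} if one rule, applied at each centre, gives summaries whose joint law is within distance $o(1)$ of that of $K$ independent exact Gaussian summaries with inflation $o(1)$. Both terms are required to be uniform over $P_1,\dots,P_K\in\mathcal P$.

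\begin{cor}\label{cor:range}
Under {\rm(B1)--(B3)}, a lossless Gaussian reduction exists whenever $\log K=o(n)$. It can be achieved with distance at most $1/n$ and inflation
\[
\eps=C\{\log(Kn)/n\}^{1/3}.
\]
In the Bernoulli model, a lossless Gaussian reduction exists only if $\log K=o(n)$.
\end{cor}

\section{Homogeneity Tests and Centre Partitions}

Let each centre report the summary $(\widetilde\theta_k,S_k)$ of Theorem~\ref{th:main}, and write $\theta_k=\theta(P_k)$ and $\Sigma_k=\Sigma(P_k)$. Every probability statement in the Gaussian model with known covariances now holds up to an error $K\delta$. The procedure may be discontinuous or sequential, and it may run any number of tests. We record four instances.

Put $W_k=nS_k^{-1}$. For a set $A$ of centres and vectors $x_1,\dots,x_K$, put $W_A=\sum_{k\in A}W_k$ and $x_A=W_A^{-1}\sum_{k\in A}W_kx_k$. With $[K]=\{1,\dots,K\}$, Cochran's statistic and the amount of heterogeneity are
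\[
T_K=\sum_{k=1}^K(\widetilde\theta_k-\widetilde\theta_{[K]})^\top W_k(\widetilde\theta_k-\widetilde\theta_{[K]}),
\qquad
\lambda=n\min_{\vartheta\in\R^p}\sum_{k=1}^K(\theta_k-\vartheta)^\top\Sigma_k^{-1}(\theta_k-\vartheta).
\]
Let $\pi(\lambda)$ be the power of the level-$\alpha$ test based on $\chi^2_{p(K-1)}$ at non-centrality $\lambda$.

\begin{cor}\label{cor:inference}
Assume {\rm(B1)--(B3)}, let $K\ge2$, and let $\delta$ be given by \eqref{eq:delta}.
\begin{enumerate}
\item \emph{Pooling.} For each fixed $A$, the law of $W_A^{1/2}(\widetilde\theta_A-\theta_A)$ is within distance $K\delta$ of $\cN(0,I_p)$.
\item \emph{Homogeneity.} We have
\[
\pi\Big(\frac{\lambda}{1+\eps}\Big)-K\delta\le\P\big(T_K>\chi^2_{p(K-1),1-\alpha}\big)\le\pi(\lambda)+K\delta .
\]
In particular, the level is within $K\delta$ of $\alpha$.
\item \emph{Partition recovery.} Let $q=\chi^2_{p,1-\alpha/K^2}$. Link $j$ and $k$ when $n\|(S_j+S_k)^{-1/2}(\widetilde\theta_j-\widetilde\theta_k)\|^2\le q$. Suppose that
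\[
n\|(\Sigma_j+\Sigma_k)^{-1/2}(\theta_j-\theta_k)\|^2>4(1+\eps)q\quad\text{whenever }\theta_j\ne\theta_k .
\]
Then, with probability at least $1-\alpha-K\delta$, two centres are linked exactly when their parameters are equal.
\item \emph{Inference after clustering.} Draw $\omega_k^{(s)}\sim\cN(0,S_k/n)$ independently, for $k\le K$ and $s\le R$. Let $\widehat{\mathcal C}$ be any partition computed from the replicates $\widetilde\theta_k+\omega_k^{(s)}$ and the matrices $S_k$. Put $\check\theta_k=\widetilde\theta_k-\sum_s\omega_k^{(s)}$. Then the probability of
\[
\sum_{A\in\widehat{\mathcal C}}(\check\theta_A-\theta_A)^\top W_A(\check\theta_A-\theta_A)\le(R+1)\,\chi^2_{p|\widehat{\mathcal C}|,1-\alpha}
\]
is within $K\delta$ of $1-\alpha$, whatever the values of $\theta_1,\dots,\theta_K$.
\end{enumerate}
\end{cor}

\paragraph*{Comment (detectability threshold).}
Let $K\to\infty$ with $\log K=o(n)$, and take $\eps$ as in Corollary~\ref{cor:range}. By part 2, the power tends to one if $\lambda/\sqrt K\to\infty$. This corresponds to a root mean square heterogeneity of order $n^{-1/2}K^{-1/4}$, which can be smaller than any power of $n$. Access to the individual records would not improve this order, by a standard argument \citep{ingster}. Indeed, compare Bernoulli probabilities all equal to $1/2$ with probabilities $(1\pm h)/2$ whose signs are independent and uniform. For small $h$ we have $\lambda\asymp Knh^2$ with probability tending to one. The second moment of the likelihood ratio of the full data is
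\[
\big\{\tfrac12(1+h^2)^n+\tfrac12(1-h^2)^n\big\}^K\le\exp(Kn^2h^4/2),
\]
which tends to one if $Knh^2=o(\sqrt K)$.

\paragraph*{Comment (selected blocks).}
Part 4 applies to the multi-round algorithm of \citet{debaly}, run with their Gaussian resampling scheme and with both of their input matrices set to $S_k^{-1}$. Its Gaussian ingredient is the known device of splitting information by added noise \citep{rasines}. Theorem~\ref{th:main} makes this device valid for non-Gaussian data, nonlinear parameters and unknown covariances, for all $K$ with $\log K=o(n)$.

\section{Concluding Remarks}

For analytic estimating equations, the polynomial restrictions on the number of centres come from the choice of summary. A message of the same size, with a vanishing increase in variance, supports Gaussian inference as long as $\log K=o(n)$.

Some limitations remain. The exponents in Theorems~\ref{th:main} and~\ref{th:lower} differ by a factor $\log(1/\eps)$. The constants in the construction are not optimised, and we make no claim about its performance at small $n$. Quantile regression, the Huber loss and unbounded scores fall outside Theorem~\ref{th:main}; for them we have only Proposition~\ref{prop:general}, whose accuracy is limited by the bias. Finally, the joint statements require independent centres.

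\begin{thebibliography}{99}
\bibitem[Bhattacharya and Ghosh(1978)]{bhattacharya} Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
\bibitem[Carter(2002)]{carter} Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30, 708--730.
\bibitem[Cochran(1954)]{cochran} Cochran, W. G. (1954). The combination of estimates from different experiments. \emph{Biometrics} 10, 101--129.
\bibitem[Daniels(1954)]{daniels} Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.
\bibitem[Debaly et al.(2025)]{debaly} Debaly, Z. M., Ethier, J.-F., Neumann, M. H. and Camirand Lemyre, F. (2025). Learning centre partitions from summaries. arXiv:2509.16337.
\bibitem[Hall and Martin(1988)]{hall} Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
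\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jackson and White(2018)]{jackson} Jackson, D. and White, I. R. (2018). When should meta-analysis avoid making hidden normality assumptions? \emph{Biometrical J.} 60, 1040--1058.
\bibitem[Jordan et al.(2019)]{jordan} Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.
\bibitem[Kania et al.(2025)]{kania} Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\bibitem[Koltchinskii(2022)]{koltchinskii} Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50, 2386--2415.
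\bibitem[Kulinskaya et al.(2011)]{kulinskaya} Kulinskaya, E., Dollinger, M. B. and Bj{\o}rkest{\o}l, K. (2011). Testing for homogeneity in meta-analysis I. The one-parameter case: standardized mean difference. \emph{Biometrics} 67, 203--212.
\bibitem[Lou et al.(2024)]{lou} Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\bibitem[Nacu and Peres(2005)]{nacu} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[Rasines and Young(2023)]{rasines} Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
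\bibitem[Wagner(1987)]{wagner} Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. \emph{J. Comput. Phys.} 71, 21--33.
\bibitem[Zhang et al.(2013)]{zhang} Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 3321--3363.
\end{thebibliography}

\section{Supplementary material}
\subsection{Proofs of the main results}

\subsubsection{Proof of Lemma~\ref{lem:sum}}

Put $M=\eta^3t/B^2$. By enlarging $C$, we may assume that $M$ exceeds any given constant depending on $p$. Let $\phi$ be the density of $\cN(t\mu,vI_p)$.

\medskip\noindent\textbf{Step 1: The kernel is unbiased.}
Integration by parts in \eqref{eq:kernel} gives, for $z\in\mathbb C^p$,
\[
L(z):=\int e^{z^\top x}f(x)\,dx=e^{vz^\top z/2}\prod_{i=1}^N(1+z^\top Y_i).
\]
For bounded $a$ we have $\E\prod_{i\le N}a(Y_i)=\exp\{t(\E a(Y_1)-1)\}$. Hence, for $\omega\in\R^p$,
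\[
\E L(\ii\omega)=e^{\ii t\omega^\top\mu-v\|\omega\|^2/2},\qquad
\E|L(\ii\omega)|^2=e^{-v\|\omega\|^2+t\E(\omega^\top Y_1)^2}\le e^{-\eta t\|\omega\|^2}.
\]
Fourier inversion, Fubini's theorem and the Cauchy--Schwarz inequality yield, for every $x$ and every event $\mathcal A$,
\begin{equation}\label{eq:unbiased}
\E f(x)=\phi(x),\qquad \E\{|f(x)|\mathbf 1_{\mathcal A}\}\le(2\pi\eta t)^{-p/2}\,\P(\mathcal A)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Reduction to the negative part.}
Let $\mathcal E$ be the event $\sum_{i\le N}Y_iY_i^\top\preceq(1+\eta/2)tI_p$. Any entry $X$ of $Y_1Y_1^\top$ satisfies $|X|\le B^2$ and $\E X^2\le B^2$. The corresponding centred compound Poisson sum has cumulant function $t\E(e^{sX}-1-sX)\le ts^2B^2$ for $|s|\le B^{-2}$. Chernoff's bound at level $\eta t/(2p)$, with $s=\pm\eta/(4pB^2)$, and a union bound give
\[
\P(\mathcal E^c)\le2p^2\exp\{-M/(16p^2\eta)\}.
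\]
The output has density $\bar f=\E(f_+/\int f_+)$, and $\int f_+=1+\int f_-$. Therefore
\[
(\phi-\bar f)_+\le\min\big\{\phi,\ \E(|f|\mathbf 1_{\mathcal E^c})\big\}+\E\Big\{\mathbf 1_{\mathcal E}\,f_+\Big(1-\frac1{\int f_+}\Big)\Big\}.
\]
Integrate, using $\min(a,b)\le\sqrt{ab}$, \eqref{eq:unbiased} and $\int\sqrt\phi=(8\pi v)^{p/4}$. The distance to be bounded is then at most
\[
(8/\eta)^{p/4}\,\P(\mathcal E^c)^{1/4}+\E\Big(\mathbf 1_{\mathcal E}\int f_-\Big).
\]
The first term is at most $Ce^{-cM}$, because $M/\eta\ge(M+1/\eta)/2$. It remains to prove that $\int f_-\le Ce^{-cM}$ on $\mathcal E$. From now on, fix a sample in $\mathcal E$.

\medskip\noindent\textbf{Step 3: A saddlepoint approximation.}
Let $\zeta_0=\eta/(20B)$. For $\zeta\in\R^p$ with $\|\zeta\|\le\zeta_0$, all factors of $L(\zeta)$ are positive. Put
\[
\Lambda(\zeta)=\log L(\zeta),\qquad y_i=\frac{Y_i}{1+\zeta^\top Y_i},\qquad H_\zeta=\nabla^2\Lambda(\zeta)=vI_p-\sum_iy_iy_i^\top .
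\]
On $\mathcal E$ we have $H_0\succeq(\eta t/2)I_p$. Since $|(1+\zeta^\top Y_i)^{-2}-1|\le\eta/9$, we also have $\|H_\zeta-H_0\|_\op\le\eta t/6$. Thus
\begin{equation}\label{eq:H}
(\eta t/3)I_p\preceq\tfrac23H_0\preceq H_\zeta\preceq\tfrac43H_0 .
\end{equation}
Let $g(u)=(1+\ii u)e^{-\ii u-u^2/2}$. Then $|g|\le1$ and $g'(u)=-\ii u^2e^{-\ii u-u^2/2}$, so $|g(u)-1|\le|u|^3/3$. Direct substitution gives
\[
\frac{L(\zeta+\ii\omega)}{L(\zeta)}=\exp\big\{\ii\omega^\top\nabla\Lambda(\zeta)-\tfrac12\omega^\top H_\zeta\omega\big\}\prod_ig(\omega^\top y_i).
\]
By the definition of $\mathcal E$ and \eqref{eq:H},
\[
\Big|\prod_ig(\omega^\top y_i)-1\Big|\le\frac13\sum_i|\omega^\top y_i|^3\le Bt\|\omega\|^3\le6M^{-1/2}\|H_\zeta^{1/2}\omega\|^3 .
\]
The function $\omega\mapsto L(\zeta+\ii\omega)/L(\zeta)$ is the Fourier transform of $f(x)e^{\zeta^\top x-\Lambda(\zeta)}$. Inverting it, we obtain for all $x$ and for $M$ large enough
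\begin{equation}\label{eq:saddle}
\big|f(x)e^{\zeta^\top x-\Lambda(\zeta)}-\phi_{H_\zeta}(x-\nabla\Lambda(\zeta))\big|\le CM^{-1/2}\phi_{H_\zeta}(0)\le\tfrac12\phi_{H_\zeta}(0).
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
Define $I(x)=\max_{\|\zeta\|\le\zeta_0}\{\zeta^\top x-\Lambda(\zeta)\}$. If the maximiser $\zeta$ is interior, then $x=\nabla\Lambda(\zeta)$, and \eqref{eq:saddle} shows that $f(x)>0$. So when $f(x)<0$, the maximiser has norm $\zeta_0$. The objective vanishes at $0$ and is strongly concave by \eqref{eq:H}. Hence
\[
f(x)<0\quad\Longrightarrow\quad I(x)\ge\frac{\eta t}{6}\,\zeta_0^2=\frac M{2400}.
\]
For every $x$, \eqref{eq:H} and \eqref{eq:saddle} give $|f(x)|\le C\phi_{H_0}(0)e^{-I(x)}$. If $M\ge800$, then $\|H_0^{-1/2}e\|\le\zeta_0$ for every unit vector $e$. Taking $\zeta=H_0^{-1/2}e$ and using Taylor's formula gives $I(x)\ge\|H_0^{-1/2}(x-\nabla\Lambda(0))\|-1$. Consequently
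\[
\int f_-\le Ce^{-M/4800}\int\phi_{H_0}(0)e^{-I(x)/2}\,dx\le Ce^{-M/4800}.
\]
\hfill$\square$

\subsubsection{Two lemmas on bounded unbiased estimation}

An \emph{$(a,\tau)$-sampler} for a real number $x$ is a randomised procedure that reads a random number $\mathcal T$ of observations from an i.i.d.\ stream and returns a value in $[-a,a]$ with expectation $x$. Its cost must satisfy $\E e^{\mathcal T/\tau}\le2$. Successive calls use fresh observations and fresh random numbers, so they are independent. A known constant has a sampler with $\mathcal T=0$.

Call a series $\sum_\nu w_\nu u_\nu x^\nu$ \emph{admissible} if every $u_\nu$ has a $(1,\tau)$-sampler and the weights $w_\nu\ge0$ are known and satisfy
\[
w_0\le\tfrac12,\qquad\sum_{\nu\ne0}2^{|\nu|}w_\nu\le\tfrac12 .
\]

\begin{lem}\label{lem:tree}
Suppose that each coordinate of $x\in[-1,1]^l$ equals an admissible series evaluated at $x$. Then the value at $x$ of any admissible series has a $(1,3\tau)$-sampler. In particular, so does each $x_j$.
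\end{lem}

\noindent\emph{Proof.}
To sample a series, choose $\nu$ with probability $w_\nu$, and return $0$ with the remaining probability. Given $\nu$, call the sampler of $u_\nu$ once, call the procedure for the series of $x_j$ recursively $\nu_j$ times for each $j$, and return the product of the results.

The calls form a branching tree, which can be drawn before any observation is read. The number $\mathcal O$ of children of any node satisfies $\E2^{\mathcal O}\le3/2$. Let $\mathcal S_d$ be the number of nodes of depth at most $d$. Induction on $d$ gives $\E(4/3)^{\mathcal S_d}\le(4/3)(3/2)=2$. So the tree is almost surely finite, and its size $\mathcal S$ satisfies $\E(4/3)^{\mathcal S}\le2$.

The outputs lie in $[-1,1]$. By independence, the expected outputs for $x_1,\dots,x_l$ solve the same system of equations as $x$. That system is a contraction of $[-1,1]^l$ in the maximum norm, since $\sum_\nu|\nu|w_\nu\le1/4$. The expected outputs therefore equal $x$, and unbiasedness for any other admissible series follows.

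Given the tree, the cost is a sum of at most $\mathcal S$ independent terms. By Jensen's inequality each has $\E e^{\mathcal T/(3\tau)}\le2^{1/3}\le4/3$. This proves the bound on the cost.
\hfill$\square$

\medskip
We use the following result of \citet[Theorem 2]{nacu}. Let $F$ be a real analytic map from a closed interval $\mathcal I\subset(0,1)$ to $(0,1)$. There is an algorithm that, for every $q\in\mathcal I$, turns independent Bernoulli$(q)$ variables into one Bernoulli$(F(q))$ variable. The probability that it uses more than $j$ inputs is at most $Ce^{-cj}$.

The constants in this bound may be taken uniform in $q$. Indeed, a small change in $q$ multiplies the probability of any sequence of $j$ tosses by at most $e^{cj/2}$, and $\mathcal I$ is compact.

\begin{lem}\label{lem:small}
Let $X$ be a function of one observation, with $|X|\le1$ and $|\E X|\le\eta$ for a known $\eta\le1/32$. Then $\E X$ has a $(12\eta,C\eta^{-2})$-sampler, where $C$ is absolute.
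\end{lem}

\noindent\emph{Proof.}
Let $m=\lfloor(32\eta)^{-2}\rfloor$ and $y=\sqrt m\,\E X$, so that $|y|\le1/32$. From $m$ copies of $X$, form
\[
G=\operatorname{Im}\prod_{j=1}^m\big(1+\ii X_j/\sqrt m\big).
\]
Then $|G|\le e^{1/2}<2$, and
\[
\gamma:=\E G=\operatorname{Im}(1+\ii y/m)^m=y+\sum_{j\ge3}c_jy^j,
\]
with known coefficients $|c_j|\le1/j!$. In particular $|\gamma|\le1/16$.

Toss a coin with success probability $1/2+G/4$. Its unconditional success probability is $q=1/2+\gamma/4$. Apply the theorem of Nacu and Peres to independent coins of this kind, with $F(q)=1/2+16(q-1/2)$ on $|q-1/2|\le1/64$. Coding the result as $\pm1$ gives a $(1,Cm)$-sampler for $8\gamma$.

The number $x=4y$ satisfies
\[
x=\frac12(8\gamma)+\sum_{j\ge3}\frac{4^{1-j}}{j!}\,(-j!\,c_j)\,x^j .
\]
This series is admissible, because $4\sum_{j\ge3}2^{-j}/j!<1/2$. By Lemma~\ref{lem:tree}, $x$ has a $(1,Cm)$-sampler. Finally, $\E X=x/(4\sqrt m)$ and $1/(4\sqrt m)\le12\eta$.
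\hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:main}}

All constants depend only on $(\Theta,l,p,r,D,\kappa)$. Put $\eta=\eps/C_0$, where $C_0$ is a large constant, so that $\eta$ is as small as required below. We may assume $\eta^3n\ge1$. Split the data into a pilot sample and a correction sample, each of size $\lceil\eta n\rceil$, and a main sample of size at least $(1-4\eta)n$. We first treat the last two samples as infinite streams, and account for their sizes in Step 5.

\medskip\noindent\textbf{Step 1: The pilot.}
Let $\widehat P$ be the empirical law of the pilot sample, and let $\widehat b$ be a measurable minimiser of $\|\widehat P\psi(\cdot,b)\|$ over $\Theta$. Put
\[
\widehat V=\widehat P\dot\psi(\cdot,\widehat b),\quad
\widehat Q=\widehat P(\psi\psi^\top)(\cdot,\widehat b),\quad
J=\dot\varrho(\widehat b),\quad
\widehat\Sigma=J\widehat V^{-1}\widehat Q\widehat V^{-\top}J^\top .
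\]
By (B1) and Cauchy's estimates, the entries of $\psi$, $\dot\psi$ and $\psi\psi^\top$ are uniformly bounded and uniformly Lipschitz in $b\in\Theta$. The supremum of $|\widehat P-P|$ over these functions therefore has expectation at most $C(\eta n)^{-1/2}$ \citep[Example 19.7 and Corollary 19.35]{vdv}. By the bounded differences inequality, the supremum is at most $\eta$ on an event $\mathcal E_0$ with $\P(\mathcal E_0^c)\le Ce^{-c\eta^3n}$.

On $\mathcal E_0$, assumption (B2) gives
\[
\kappa\|\widehat b-\beta\|\le\|P\psi(\cdot,\widehat b)\|\le\|\widehat P\psi(\cdot,\beta)\|+C\eta\le C\eta .
\]
It follows that $\widehat V$, $\widehat Q$, $J$ and $\widehat\Sigma$ are within $C\eta$ of $V$, $Q$, $\dot\varrho(\beta)$ and $\Sigma$, and that $\|\widehat V^{-1}\|_\op\le2/\kappa$. In Steps 2--4 we condition on a pilot sample in $\mathcal E_0$.

Expand
\[
h-\widehat V^{-1}\psi(z,\widehat b+h)=\sum_\nu A_\nu(z)h^\nu,\qquad\varrho(\widehat b+h)=\sum_\nu\varrho_\nu h^\nu,
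\]
and put $a_\nu=PA_\nu$. By Cauchy's estimates, $\|A_\nu\|$ and $\|\varrho_\nu\|$ are at most $D_1^{1+|\nu|}$ for a constant $D_1$. We have $a_0=-\widehat V^{-1}P\psi(\cdot,\widehat b)$, and the vectors $a_\nu$ with $|\nu|=1$ are the columns of $\widehat V^{-1}(\widehat P-P)\dot\psi(\cdot,\widehat b)$. Hence
\begin{equation}\label{eq:small}
\|a_\nu\|\le C\eta\qquad\text{for }|\nu|\le1 .
\end{equation}
Define the remainder $\Delta$ by
\begin{equation}\label{eq:decomp}
\theta=\varrho(\widehat b)+Ja_0+\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2: The linear term.}
The matrix $\Sigma'=P(JA_0A_0^\top J^\top)$ is within $C\eta$ of $\widehat\Sigma$. For a suitable constant $C_1$, the matrix $\Gamma=\widehat\Sigma+C_1\eta I_p$ therefore satisfies
\[
\Sigma'\preceq\Gamma,\qquad\Sigma\preceq\Gamma\preceq\Sigma+C\eta I_p .
\]
The vectors $Y_i=\Gamma^{-1/2}JA_0(Z_i)$, computed from the observations $Z_i$ of the main sample, satisfy the conditions of Lemma~\ref{lem:sum} with $B=C$. Let $t_1=(1-5\eta)n$, let $N_1$ be Poisson with mean $t_1$, and put
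\begin{equation}\label{eq:X1}
X_1=t_1^{-1}\Gamma^{1/2}\,\mathsf G_{(1+\eta)t_1}(Y_1,\dots,Y_{N_1}).
\end{equation}
The law of $X_1$ is within $Ce^{-c\eta^3n}$ of $\cN(Ja_0,(1+\eta)\Gamma/t_1)$.

\medskip\noindent\textbf{Step 3: A sampler for the remainder.}
By \eqref{eq:small} and Lemma~\ref{lem:small}, applied after rescaling, each coordinate of $a_\nu$ with $|\nu|\le1$ has a $(C_2\eta,C\eta^{-2})$-sampler. Enlarge $C_2$ so that $\|\beta-\widehat b\|\le\rho:=2C_2\eta$. For $|\nu|\ge2$, evaluating $A_\nu$ at one observation gives a $(D_1^{1+|\nu|},2)$-sampler for each coordinate of $a_\nu$.

Put $x=(\beta-\widehat b)/\rho\in[-1,1]^l$. Since $P\psi(\cdot,\beta)=0$, we have $\rho x=\sum_\nu a_\nu\rho^{|\nu|}x^\nu$. We write this as
\begin{equation}\label{eq:fixed}
x=\sum_\nu w_\nu u_\nu x^\nu,\qquad
w_\nu=\begin{cases}1/2,&\nu=0,\\ C_2\eta,&|\nu|=1,\\ D_1^{1+|\nu|}\rho^{|\nu|-1},&|\nu|\ge2,\end{cases}
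\end{equation}
where $u_\nu=a_\nu\rho^{|\nu|-1}/w_\nu$. Every coordinate of every $u_\nu$ has a $(1,C\eta^{-2})$-sampler. Moreover $\sum_{\nu\ne0}2^{|\nu|}w_\nu\le C\eta\le1/2$. Thus $x$ satisfies the hypothesis of Lemma~\ref{lem:tree}.

By \eqref{eq:decomp} and \eqref{eq:fixed},
\begin{equation}\label{eq:rem}
\Delta=\rho J\sum_{\nu\ne0}w_\nu u_\nu x^\nu+\sum_{|\nu|\ge2}\varrho_\nu\rho^{|\nu|}x^\nu .
\end{equation}
Both $\rho\sum_{\nu\ne0}2^{|\nu|}w_\nu$ and $\sum_{|\nu|\ge2}D_1^{1+|\nu|}(2\rho)^{|\nu|}$ are at most $C\eta^2$. So each coordinate of $\Delta$ is a sum of $l+1$ series, each of which is admissible after division by $C\eta^2$. Sample these series by Lemma~\ref{lem:tree} and add the results. This gives a random vector $U$, with cost $\mathcal T$, such that
\[
\E U=\Delta,\qquad\|U\|\le a:=C_3\eta^2,\qquad\E e^{\mathcal T/\tau}\le2\quad\text{for }\tau:=C_4\eta^{-2}.
\]
The last bound follows from H\"older's inequality, since $p(l+1)$ costs are added.

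\medskip\noindent\textbf{Step 4: A Gaussian estimate of the remainder.}
Let $t_2=\eta n/(2\tau)=\eta^3n/(2C_4)$, and let $N_2$ be Poisson with mean $t_2$. Generate independent copies $U_1,\dots,U_{N_2}$ of $U$ from the correction sample, and put
\begin{equation}\label{eq:X2}
X_2=(a/t_2)\,\mathsf G_{2t_2}(U_1/a,\dots,U_{N_2}/a).
\end{equation}
Apply Lemma~\ref{lem:sum} with its parameters $B$ and $\eta$ both equal to one. The law of $X_2$ is within $Ce^{-c\eta^3n}$ of $\cN(\Delta,(2a^2/t_2)I_p)$. Note that $2a^2/t_2=4C_3^2C_4\,\eta/n$.

\medskip\noindent\textbf{Step 5: Conclusion.}
Define
\begin{equation}\label{eq:output}
\widetilde\theta=\varrho(\widehat b)+X_1+X_2,\qquad S=\frac{1+\eta}{1-5\eta}\,\Gamma+4C_3^2C_4\,\eta I_p .
\end{equation}
The matrix $S$ depends on the pilot sample only. On $\mathcal E_0$, assumption (B3) gives $\Sigma\preceq S\preceq(1+C\eta)\Sigma\preceq(1+\eps)\Sigma$, provided $C_0$ is large enough. Given a pilot sample in $\mathcal E_0$, the vectors $X_1$ and $X_2$ are independent. By \eqref{eq:decomp}, the conditional law of $\widetilde\theta$ is then within $Ce^{-c\eta^3n}$ of $\cN(\theta,S/n)$. Compare $(\widetilde\theta,S)$ with the exact Gaussian summary whose matrix is $S$ on $\mathcal E_0$ and $\Sigma$ elsewhere. The distance is at most $Ce^{-c\eta^3n}$.

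The procedure based on $n$ observations coincides with this one unless a sample is exhausted. For the main sample, the Poisson tail bound gives $\P\{N_1>(1-4\eta)n\}\le e^{-c\eta^2n}$. The total cost $\mathcal T'$ of $U_1,\dots,U_{N_2}$ satisfies $\E e^{\mathcal T'/\tau}\le\E2^{N_2}=e^{t_2}$. Hence $\P(\mathcal T'>\eta n)\le e^{t_2-\eta n/\tau}=e^{-t_2}$. Adding these errors proves \eqref{eq:delta}.
\hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:general}}

Put $b=\eps N^{1/3}$ and $\eta=\eps/C_0$. We may assume that the stated value of $\delta$ is below one. For suitable $c$ and $C$, this ensures that $b$ is large, that $\eta N\ge1$ and that $e^{-\kappa b/2}\le\eta$.

Let $X_1,\dots,X_N$ be the values of $\sqrt m\,T$ on disjoint blocks of observations. Condition each $X_j$ on $\|X_j-\sqrt m\,\theta_m\|\le b$. This changes their joint law by at most $2Ne^{-\kappa b}$, and it changes their mean and covariance by at most $Ce^{-\kappa b/2}$. Let $\mu$ be the new mean.

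Use $\lceil\eta N\rceil$ blocks to compute a sample mean $\widehat\mu$ and a sample covariance $\widehat\Sigma$. By Bernstein's inequality, these are within $C\eta$ of $\mu$ and $\Sigma_m$, except with probability $Ce^{-c\eta^3N/b^2}\le Ce^{-cb}$. Outside this event, $\Gamma=\widehat\Sigma+C\eta I_p$ dominates both $\Sigma_m$ and the second moment matrix of $X_j-\widehat\mu$ for the remaining blocks.

Apply Lemma~\ref{lem:sum} to the remaining vectors $\Gamma^{-1/2}(X_j-\widehat\mu)$, with $B=Cb$ and $t=(1-3\eta)N$, and call the output $G$. The blocks are exhausted with probability at most $e^{-c\eta^2N}$. Put
\[
\widetilde\theta=m^{-1/2}(\widehat\mu+\Gamma^{1/2}G/t),\qquad S=\frac{1+\eta}{1-3\eta}\,\Gamma .
\]
As in Step 5 above, this summary is $(\eps,CNe^{-cb})$-Gaussian for $(\mu/\sqrt m,\Sigma_m)$. Moving the mean of the Gaussian law to $\theta$ costs at most
\[
C\sqrt n\,\|\mu/\sqrt m-\theta\|\le C\sqrt n\,\|\theta_m-\theta\|+C\sqrt N e^{-\kappa b/2}.
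\]
\hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:lower}}

The idea is that a Gaussian summary would split the centred binomial count into a Gaussian part and a residual. The residual would have to carry all of the skewness with very little variance, which no positive measure can do.

Write $\theta=\theta_*+h$, where $\theta_*=-\log2$. Let $U$ be the number of successes minus $n/3$. Then
\[
\frac{d\P_h}{d\P_0}=e^{hU-nA(h)},\qquad A(h)=\log\frac{2+e^h}3-\frac h3=\frac{h^2}9+\frac{h^3}{81}+O(|h|^4),
\]
and $\Sigma=1/A''(h)$. Put $M=n\eps^3\ge1$ and $I=\frac29(1-2\eps)$. Throughout, $\eps_0$ is taken small enough and $\delta\le1$.

\medskip\noindent\textbf{Step 1: The Laplace transform of the residual.}
For $|h|\le2\eps^{3/2}$ we have $(1+\eps)\Sigma\le1/I$. Add centred Gaussian noise of variance $(1/I-S)_+/n$ to $\widetilde\theta$, subtract $\theta_*$, and multiply by $nI$. The result $G$ is a statistic whose law under $\P_h$ is within $\delta$ of $\cN(nIh,nI)$, for all such $h$.

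Let $\mu$ be the law of $\eps(U-G)$ under $\P_0$, restricted to the event $\{G^2\le nI\}$. It is a positive measure with compact support. Put $F(z)=\int e^{zw}\mu(dw)$. For real $z$ with $|z|\le2\sqrt\eps$, and $h=\eps z$,
\[
F(z)=e^{nA(h)}\,\E_h\big(e^{-hG}\mathbf 1\{G^2\le nI\}\big).
\]
If $G$ were exactly Gaussian, the last expectation would be $\gamma e^{-nIh^2/2}$, where $\gamma=\P(\chi_1^2\le1)$. Since $nh^2\le4M$, we obtain
\begin{equation}\label{eq:laplace}
|F(z)-F_0(z)|\le\delta e^{CM}\qquad\text{for }z\in[-2\sqrt\eps,2\sqrt\eps],
\end{equation}
where $F_0(z)=\gamma e^{M\varphi(z)}$ and
\[
\varphi(z)=\frac{A(\eps z)-I\eps^2z^2/2}{\eps^3}=\frac{2z^2}9+\frac{z^3}{81}+O(\eps).
\]
The function $\varphi$ is holomorphic on the complex disc $|z|\le25$, and the expansion is uniform there. In particular $\varphi''(-12)=-4/9+O(\eps)\le-1/3$.

\medskip\noindent\textbf{Step 2: Taylor coefficients.}
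We have $|F(z)|\le F(\operatorname{Re}z)$, so $|F-F_0|\le e^{CM}$ on the disc $|z|\le2\sqrt\eps$. In each half of this disc, the real diameter has harmonic measure at least $1/3$ at every point with $|z|\le\sqrt\eps$. The two-constant theorem \citep[Theorem 4.3.7]{ransford} and \eqref{eq:laplace} give $|F-F_0|\le\delta^{1/3}e^{CM}$ for $|z|\le\sqrt\eps$. By Cauchy's estimates, the $j$th Taylor coefficient of $F-F_0$ at $0$ has modulus at most
\begin{equation}\label{eq:coef}
\delta^{1/3}e^{CM}\eps^{-j/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Positivity.}
Let $s=M\varphi'(-12)$ and $\mathcal Dg=g''-2sg'+s^2g$. For even $d$, let $\ell_d(g)$ be the Taylor polynomial of $\mathcal Dg$ at $0$ of degree $d$, evaluated at $-12$. Taylor polynomials of the exponential function of even degree are positive on $\R$. Therefore
\[
\ell_d(F)=\int(w-s)^2\sum_{j=0}^d\frac{(-12w)^j}{j!}\,\mu(dw)\ge0 .
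\]
On the other hand, $\mathcal DF_0(-12)=M\varphi''(-12)F_0(-12)\le-2e^{-C_1M}$ for an absolute constant $C_1$. Since $|\mathcal DF_0|\le e^{CM}$ on $|z|\le24$, we have $|\ell_d(F_0)-\mathcal DF_0(-12)|\le2^{-d}e^{CM}$. So there is an even $d\le C_2M$ with $\ell_d(F_0)\le-e^{-C_1M}$. For this $d$, \eqref{eq:coef} and $|s|\le CM$ give
\[
e^{-C_1M}\le\ell_d(F-F_0)\le\delta^{1/3}e^{CM}\eps^{-(d+2)/2}.
\]
Taking logarithms yields $\log(1/\delta)\le CM\log(1/\eps)$.
\hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:range}}

By independence, the joint distance is at most $K\delta$. With the stated $\eps$, which tends to zero, \eqref{eq:delta} gives $K\delta\le1/n$.

Conversely, suppose that a reduction with inflation $\eps_n\to0$ exists in the Bernoulli model. We may assume $\eps_n\ge n^{-1/3}$. Give all centres the same parameter. For large $n$ the joint distance is at most $1/2$, so the product of the $K$ Hellinger affinities is at least $1/2$. One affinity is therefore at least $2^{-1/K}$, and the corresponding distance is at most $(1-2^{-2/K})^{1/2}\le(2/K)^{1/2}$. The common rule is thus $(\eps_n,\sqrt{2/K})$-Gaussian throughout the model. By Theorem~\ref{th:lower}, $\log(K/2)\le C\eps_n^3n\log(1/\eps_n)=o(n)$.
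\hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:inference}}

Replace the summaries by independent exact Gaussian summaries. This changes each probability by at most $K\delta$. Given $S_1,\dots,S_K$, the $\widetilde\theta_k$ are now independent with laws $\cN(\theta_k,W_k^{-1})$, which proves part 1.

The statistic $T_K$ is conditionally non-central $\chi^2_{p(K-1)}$. Its non-centrality is $\min_\vartheta\sum_k(\theta_k-\vartheta)^\top W_k(\theta_k-\vartheta)$, which lies in $[\lambda/(1+\eps),\lambda]$. Since $\pi$ is increasing, part 2 follows.

By a union bound, with probability at least $1-\alpha$, all pairs satisfy
\[
n\|(S_j+S_k)^{-1/2}(\widetilde\theta_j-\widetilde\theta_k-\theta_j+\theta_k)\|^2\le q .
\]
The triangle inequality and $S_k\preceq(1+\eps)\Sigma_k$ then give part 3.

For part 4, the conditional covariance between $\check\theta_k$ and $\widetilde\theta_k+\omega_k^{(s)}$ is $W_k^{-1}-W_k^{-1}=0$. Given the matrices, the vectors $\check\theta_k\sim\cN(\theta_k,(R+1)W_k^{-1})$ are therefore independent of each other and of $\widehat{\mathcal C}$. Given also $\widehat{\mathcal C}$, the displayed sum has law $(R+1)\chi^2_{p|\widehat{\mathcal C}|}$.
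\hfill$\square$

\subsection{Examples of models}\label{sec:examples}

In the two regression examples, $z=(y,x)$, the covariate $x$ is bounded, and $\Theta$ is a compact convex set containing the root $\beta(P)$. The map $\varrho$ is analytic with Jacobian of full row rank; it may return a sub-vector of coefficients or a vector of odds ratios. Given (B1) and (B2), assumption (B3) holds whenever $Q\succeq cI_l$.

\paragraph*{Logistic regression.}
Take $y\in\{0,1\}$ and $\psi(z,b)=x\{(1+e^{-x^\top b})^{-1}-y\}$. The logistic function is holomorphic and bounded on $|\operatorname{Im}u|\le\pi/2$, so (B1) holds for small $r$. If $P(xx^\top)\succeq cI_l$, then the population loss is strongly convex on $\Theta$, which gives (B2). The same reasoning covers least squares and log-linear regression with bounded responses.

\paragraph*{Robust linear regression.}
Take $\psi(z,b)=x\,s(x^\top b-y)$, with the log-cosh score $s(u)=\tanh u$ or the pseudo-Huber score $s(u)=u(1+u^2)^{-1/2}$. Both are holomorphic and bounded on $|\operatorname{Im}u|\le1/2$. Thus (B1) holds without any moment condition on $y$. If $P(xx^\top\mathbf 1\{|y|\le C\})\succeq cI_l$, then strong convexity on $\Theta$ again gives (B2).

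\paragraph*{U-statistics.}
Let $U_m$ be a non-degenerate U-statistic with a bounded kernel, computed from $m$ observations. Treat each block of $m$ observations as one observation, and take $\psi=b-U_m$. Then (B1)--(B3) hold, and $m\operatorname{Var}(U_m)$ decreases to the usual asymptotic variance as $m\to\infty$. Choosing $m$ large and fixed shows that every fixed inflation $\eps>0$ can be achieved with an error that is exponentially small in $n$.

\subsection{Algorithm}\label{sec:algo}

Each centre runs the following steps, with the constants chosen in the proof of Theorem~\ref{th:main}.
\begin{enumerate}
\item Set $\eta=\eps/C_0$. Reserve $\lceil\eta n\rceil$ observations as the pilot sample and $\lceil\eta n\rceil$ as the correction sample. The rest form the main sample.
\item From the pilot sample, compute $\widehat b$, $\widehat V$, $J$ and $\Gamma$.
\item From the main sample, compute $X_1$ by \eqref{eq:X1}.
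\item From the correction sample, generate unbiased estimates of \eqref{eq:rem} with the samplers of Lemmas~\ref{lem:tree} and~\ref{lem:small}. Compute $X_2$ by \eqref{eq:X2}.
\item Report the pair $(\widetilde\theta,S)$ of \eqref{eq:output}.
\end{enumerate}
If $\widehat V$ is singular, if $\|\widehat V^{-1}\|_\op>2/\kappa$, or if any step runs out of observations, the centre stops and reports $(0,I_p)$.

\end{document}
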